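\documentclass{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Order, Convexity and Large Deviations in the Jacobi Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
The Jacobi ensemble is a law for mutually repelling points in the unit interval. Cremaschi, Wertz and De Iorio (2023) use it as a prior in mixture models, and their main theorem is a large deviation principle for its empirical measure, with a rate function having exactly one zero. We give a short and elementary proof of the whole theorem, correcting a factor of two in its printed statement. Once the points are ordered and measures are described by their quantile functions, everything is governed by one non-negative convex function on a triangle. The upper bound then follows from Fatou's lemma, the lower bound from Jensen's inequality and a shrunken copy of the simplex, and uniqueness from strict convexity. No kernel is truncated, no measure is regularised, and neither potential theory nor Selberg's integral is used.

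\section{Repulsive priors and their empirical measures}\label{sec:intro}

A repulsive prior discourages the components of a mixture model from lying close to one another. \citet{CWD} build such priors from eigenvalue laws of random matrices. For $M$ locations $\bm\theta=(\theta_1,\dots,\theta_M)\in[0,1]^M$, they take the Jacobi ensemble, with density $\mathcal B_N^{-1}W_N(\bm\theta)$, where
\begin{equation}\label{eq:density}
W_N(\bm\theta)=\prod_{l=1}^M\theta_l^{\gamma(N_1)}(1-\theta_l)^{\gamma(N_2)}\prod_{i<j}|\theta_i-\theta_j|^{2\zeta},
\qquad \gamma(x)=x-\frac{M+1}{2}.
\end{equation}
Here $\zeta\ge0$ is fixed, $M$ and $N_2$ depend on $N=N_1$, and $\mathcal B_N$ is the normalising constant. Their main theorem is a large deviation principle (LDP) for the empirical measure $\mu_{\bm\theta}=M^{-1}\sum_i\delta_{\theta_i}$. The difficulty is that $\log W_N$ is singular whenever two points meet or a point reaches an end of the interval.

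Results of this kind begin with \citet{BAG}; see also \citet[Section 2.6]{AGZ}. There the external potential is continuous on the line. The upper bound is obtained by truncating the logarithm, and the lower bound by placing points at quantiles of the target measure and perturbing them in an order-preserving way. Uniqueness of the minimiser rests on a Fourier representation of the logarithmic energy.

The closest earlier result is Proposition 2.1 of \citet{HP}, which treats the Jacobi ensemble with $\zeta=1$ and more general exponents. Its upper bound uses four kernels, truncated or not and depending on $N$ or not. For the lower bound, the target measure is cut off near the endpoints, mollified and mixed with a uniform law, after which one passes to the limit in singular Riemann sums. The normalising constant is handled by Selberg's integral, and uniqueness is quoted from weighted potential theory \citep{ST}. \citet{CWD} follow a similar plan, with a sequence of equilibrium measures in place of Selberg's integral.

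A shorter and far more general approach is due to \citet{DLR} and \citet{GZ}, and is adopted by \citet{Serfaty}. Its lower bound compares the Gibbs law with a product measure $\mu^{\otimes M}$, which requires $\mu$ to have finite entropy. One must therefore still approximate an arbitrary measure, in energy, by regular ones; this is assumption (A2$'$) of \citet{GZ}. His upper bound still truncates the kernel, and uniqueness is a separate question.

The proof given here removes the truncation, the approximation and the potential theory. It relies on the convexity of the logarithmic energy as a function of the quantile function. This is the displacement convexity of \citet{McCann}, observed for the logarithm on the line by \citet{Blower} and developed by \citet{CFP}, and its use for uniqueness is well known. Order and convexity also serve to compare discrete and continuous energies in \citet{KvM}. Our point is that they give the LDP lower bound at every measure directly: we place the particles at \emph{averages} of the quantile function, which cannot increase the energy, and shrink the whole simplex of ordered configurations towards the resulting point. The second step is a variant of the ordered perturbation of \citet{BAG} which also protects the endpoints. The same shrinking device is used by \citet{BK} for universal portfolios. The division into a lower limit inequality and a recovery construction is the usual one of $\Gamma$-convergence \citep[see][]{Serfaty}.

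Section~\ref{sec:general} collects the textbook facts that we need. Section~\ref{sec:LDP} states the theorem and derives it from three lemmas, and Section~\ref{sec:discussion} comments on the scope of the argument. The lemmas are proved in Appendix~\ref{app}.

\section{General concepts}\label{sec:general}

Let $\mathcal M$ be the set of probability measures on $[0,1]$. With the weak topology, it is compact and metrisable.

\paragraph{Large deviations}
Random elements $\nu_N$ of $\mathcal M$ satisfy the LDP in the scale $N^{-2}$ with rate function $I$ if $I:\mathcal M\to[0,\infty]$ is lower semicontinuous and, for all closed $C$ and open $G$,
\[
\limsup_{N\to\infty}\frac{\log\mathbb P(\nu_N\in C)}{N^2}\le-\inf_C I,
\qquad
\liminf_{N\to\infty}\frac{\log\mathbb P(\nu_N\in G)}{N^2}\ge-\inf_G I.
\]
The level sets of $I$ are then compact, because $\mathcal M$ is.

\paragraph{Quantile functions}
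For $\mu\in\mathcal M$ and $0<s<1$, let $Q_\mu(s)=\min\{x:\mu([0,x])\ge s\}$. This function is non-decreasing and maps Lebesgue measure on $(0,1)$ to $\mu$. Conversely, every non-decreasing function from $(0,1)$ to $[0,1]$ is almost everywhere equal to a quantile function.

If $\mu_n\to\mu$ weakly, then $Q_{\mu_n}\to Q_\mu$ at every continuity point of $Q_\mu$ \citep[Lemma 21.2]{vdV}, and hence almost everywhere. It follows that
\[
d(\mu,\nu)=\int_0^1|Q_\mu(s)-Q_\nu(s)|\,ds
\]
metrises the weak topology: use bounded convergence in one direction and Lipschitz test functions in the other.

\paragraph{Ordered configurations}
Let $\Delta_M=\{0\le\theta_1\le\dots\le\theta_M\le1\}$, and let $\lambda_M$ be the uniform probability measure on this simplex. We call $T_i=\left(\frac{i-1}M,\frac iM\right)$, $i=1,\dots,M$, the \emph{cells}. For $\bm\theta\in\Delta_M$, the quantile function of $\mu_{\bm\theta}$ equals $\theta_i$ on $T_i$.

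\section{Large Deviations}\label{sec:LDP}

The growth conditions of \citet{CWD} are that, as $N=N_1\to\infty$,
\begin{equation}\label{eq:growth}
\frac M{N_1}\to a,\quad \frac M{N_2}\to b,\quad \frac{ab}{a+b}\in(0,1),\quad
\frac{\gamma(N_k)}{N}\to1-\frac a2\quad(k=1,2).
\end{equation}
Since $\gamma(N_2)-\gamma(N_1)=N_2-N_1$, the last condition gives $N_2/N_1\to1$. Thus $b=a$, the third condition reads $0<a<2$, and
\[
A:=a(1-a/2)>0.
\]
Define the energy $J:\mathcal M\to[0,\infty]$ by
\[
J(\mu)=-a^2\zeta\iint\log|x-y|\,d\mu(x)\,d\mu(y)-A\int\big[\log x+\log(1-x)\big]\,d\mu(x).
\]
When $\zeta=0$, terms with coefficient $\zeta$ are omitted throughout.

\begin{theorem}\label{thm}
Assume \eqref{eq:growth}, and let $\bm\theta$ have density $\mathcal B_N^{-1}W_N$. Then
\[
B=\lim_{N\to\infty}N^{-2}\log\mathcal B_N
\]
exists and is finite, and $\mu_{\bm\theta}$ satisfies the LDP in the scale $N^{-2}$ with rate function $I=J+B$. Exactly one $\mu_0\in\mathcal M$ has $I(\mu_0)=0$.
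\end{theorem}

\textit{Remark:} the statement in \citet{CWD} prints $2a^2\zeta$ in front of the double integral. The correct coefficient is $a^2\zeta$, as in their own kernel $F$ and their identity $I=J+B$, and as in \citet{HP} for $\zeta=1$. Indeed, the printed expression exceeds $I\ge0$ by $-a^2\zeta\iint\log|x-y|\,d\mu\,d\mu$. For $\zeta>0$ this is strictly positive for every $\mu$, so the printed expression has no zero.

\medskip
The proof uses a single function, defined on the triangle $\Delta_2=\{0\le x\le y\le1\}$:
\begin{equation}\label{eq:F}
F(x,y)=-2a^2\zeta\log(y-x)-A\big[\log x+\log y+\log(1-x)+\log(1-y)\big].
\end{equation}
Each of its five terms is a non-negative multiple of $-\log\ell$, for an affine function $\ell:\Delta_2\to[0,1]$. Hence $F:\Delta_2\to[0,\infty]$ is continuous and convex. Because of the terms $-A\log x-A\log y$, it is strictly convex where it is finite. Substituting $x=Q_\mu(s)$, $y=Q_\mu(t)$ and using symmetry, we have
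\begin{equation}\label{eq:J}
J(\mu)=\iint_{0<s<t<1}F\big(Q_\mu(s),Q_\mu(t)\big)\,ds\,dt.
\end{equation}
The discrete counterpart of this integral is
\[
H(\bm\theta)=\frac1{M^2}\sum_{i<j}F(\theta_i,\theta_j),\qquad\bm\theta\in\Delta_M.
\]

Both $-\log W_N$ and $N^2H$ are linear combinations of the three non-negative sums $-\sum_{i<j}\log(\theta_j-\theta_i)$, $-\sum_i\log\theta_i$ and $-\sum_i\log(1-\theta_i)$. The ratios of corresponding coefficients are
\[
\frac{M^2}{a^2N^2},\qquad\frac{\gamma(N_1)M^2}{A(M-1)N^2},\qquad\frac{\gamma(N_2)M^2}{A(M-1)N^2},
\]
and they all tend to $1$. So there are $\varepsilon_N\in(0,1)$ with $\varepsilon_N\to0$ such that, for all large $N$,
\begin{equation}\label{eq:sandwich}
e^{-(1+\varepsilon_N)N^2H}\le W_N\le e^{-(1-\varepsilon_N)N^2H}\qquad\text{on }\Delta_M.
\end{equation}
Finally, for a Borel set $E\subset\mathcal M$, put
\[
Z_N(E)=\int_{[0,1]^M}\mathbf 1\{\mu_{\bm\theta}\in E\}\,W_N\,d\bm\theta
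=\int_{\Delta_M}\mathbf 1\{\mu_{\bm\theta}\in E\}\,W_N\,d\lambda_M.
\]
The two integrals agree because the integrand is symmetric.

\begin{restatable}{lemma}{lemmaupper}\label{lem:upper}
For every closed $C\subset\mathcal M$,
\[
\limsup_{N\to\infty}N^{-2}\log Z_N(C)\le-\inf_CJ.
\]
\end{restatable}
\noindent The proof is in Appendix~\ref{app:upper}.

\begin{restatable}{lemma}{lemmalower}\label{lem:lower}
For every open $G\subset\mathcal M$,
\[
\liminf_{N\to\infty}N^{-2}\log Z_N(G)\ge-\inf_GJ.
\]
\end{restatable}
\noindent The proof is in Appendix~\ref{app:lower}.

\begin{restatable}{lemma}{lemmaunique}\label{lem:unique}
The energy $J$ is lower semicontinuous. Its infimum is finite and is attained at exactly one measure $\mu_0$.
\end{restatable}
\noindent The proof is in Appendix~\ref{app:unique}.

\begin{proof}[Proof of Theorem~\ref{thm}]
We have $\mathcal B_N=Z_N(\mathcal M)$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} with $C=G=\mathcal M$ show that $B$ exists and equals $-\inf J$. By Lemma~\ref{lem:unique}, $B$ is finite, and $I=J+B$ is non-negative, lower semicontinuous and zero only at $\mu_0$. Since $\mathbb P(\mu_{\bm\theta}\in E)=Z_N(E)/\mathcal B_N$, subtracting $B$ in Lemmas~\ref{lem:upper} and~\ref{lem:lower} gives the two bounds of the LDP.
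\end{proof}

\section{Discussion}\label{sec:discussion}

The singularities of $F$ never have to be estimated. Fatou's lemma and Jensen's inequality both allow infinite values, and each points in the direction required. Collisions and endpoints need no separate treatment, since both are faces of the simplex $\Delta_M$.

The equality of the two limiting exponents in \eqref{eq:growth} plays no role. Suppose only that $M/N\to a>0$ and that the exponents of $\theta_l$ and $1-\theta_l$, divided by $N$, tend to $\alpha>0$ and $\beta>0$. The same proof applies, with $a\alpha$ and $a\beta$ replacing $A$ in the corresponding terms of $J$ and $F$.

On the other hand, the argument depends on the ordering of the line, so it does not replace the methods of \citet{DLR} and \citet{GZ} in higher dimensions. It identifies $B$ as $-\min J$ and, like the theorem itself, gives no closed form for $B$ or $\mu_0$.

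\appendix

\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
\lemmaupper*

\begin{proof}
Let $h_N=\inf\{H(\bm\theta):\bm\theta\in\Delta_M,\ \mu_{\bm\theta}\in C\}$, with $\inf\emptyset=\infty$. As $\lambda_M$ is a probability measure, \eqref{eq:sandwich} gives $Z_N(C)\le e^{-(1-\varepsilon_N)N^2h_N}$. It therefore suffices to show that $h:=\liminf h_N\ge\inf_CJ$, and we may assume $h<\infty$.

Along a subsequence, choose $\bm\theta^N\in\Delta_M$ with $\mu_{\bm\theta^N}\in C$ and $H(\bm\theta^N)\to h$. By compactness we may also assume that $\mu_{\bm\theta^N}\to\mu\in C$, so the quantile functions $Q_N$ of these measures converge to $Q_\mu$ almost everywhere. Points more than $1/M$ apart cannot share a cell, and $F\ge0$, so
\begin{align*}
H(\bm\theta^N)&=\sum_{i<j}\iint_{T_i\times T_j}F\big(Q_N(s),Q_N(t)\big)\,ds\,dt\\
&\ge\iint_{t-s>1/M}F\big(Q_N(s),Q_N(t)\big)\,ds\,dt.
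\end{align*}
Fatou's lemma, the continuity of $F$ and \eqref{eq:J} now give $h\ge J(\mu)\ge\inf_CJ$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
\lemmalower*

\begin{proof}
Fix $\mu\in G$ with $J(\mu)<\infty$; if there is none, there is nothing to prove. Define $\bm x\in\Delta_M$ by
\[
x_i=M\int_{T_i}Q_\mu(s)\,ds.
\]
For $i<j$, the map $(s,t)\mapsto(Q_\mu(s),Q_\mu(t))$ sends $T_i\times T_j$ into $\Delta_2$ and has mean value $(x_i,x_j)$ there. By Jensen's inequality and \eqref{eq:J},
\begin{equation}\label{eq:jensen}
H(\bm x)\le\sum_{i<j}\iint_{T_i\times T_j}F\big(Q_\mu(s),Q_\mu(t)\big)\,ds\,dt\le J(\mu).
\end{equation}

Now shrink the simplex towards $\bm x$:
\[
S=\left(1-\tfrac1M\right)\bm x+\tfrac1M\Delta_M\subset\Delta_M,\qquad\lambda_M(S)=M^{-M}.
\]
Let $\bm\theta\in S$ and $i<j$. Each affine function $\ell$ in \eqref{eq:F} is non-negative on $\Delta_2$, so $\ell(\theta_i,\theta_j)\ge(1-\frac1M)\,\ell(x_i,x_j)$. Since $-\log(1-\frac1M)\le\frac1{M-1}$, we get
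\[
F(\theta_i,\theta_j)\le F(x_i,x_j)+\frac K{M-1},\qquad K=2a^2\zeta+4A.
\]
Summing over $i<j$ and using \eqref{eq:jensen} gives $H(\bm\theta)\le J(\mu)+K/(2M)$.

Moreover, $|\theta_i-x_i|\le1/M$, and on $T_i$ the difference $|x_i-Q_\mu|$ is at most the oscillation of $Q_\mu$ over $T_i$. These oscillations sum to at most $1$, so $d(\mu_{\bm\theta},\mu)\le2/M$. For large $N$ we therefore have $\mu_{\bm\theta}\in G$ for every $\bm\theta\in S$, and \eqref{eq:sandwich} yields
\[
Z_N(G)\ge M^{-M}\exp\left\{-(1+\varepsilon_N)N^2\left(J(\mu)+\frac K{2M}\right)\right\}.
\]
As $M\log M=o(N^2)$, it follows that $\liminf N^{-2}\log Z_N(G)\ge-J(\mu)$. Take the supremum over $\mu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:unique}}\label{app:unique}
\lemmaunique*

\begin{proof}
If $\mu_n\to\mu$, then $Q_{\mu_n}\to Q_\mu$ almost everywhere, and Fatou's lemma in \eqref{eq:J} gives $J(\mu)\le\liminf J(\mu_n)$. Hence $J$ attains its infimum on the compact space $\mathcal M$. The infimum is finite, because $J\ge0$ and the uniform law has energy $\frac32a^2\zeta+2A$.

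Suppose that $\mu\ne\nu$ are both minimisers. The function $(Q_\mu+Q_\nu)/2$ is non-decreasing, so it equals $Q_\rho$ almost everywhere for some $\rho\in\mathcal M$. For almost every $s<t$,
\[
F\big(Q_\rho(s),Q_\rho(t)\big)\le\tfrac12F\big(Q_\mu(s),Q_\mu(t)\big)+\tfrac12F\big(Q_\nu(s),Q_\nu(t)\big)<\infty.
\]
By strict convexity, the first inequality is strict when $Q_\mu(s)\ne Q_\nu(s)$, and such pairs $s<t$ form a set of positive measure. Integrating gives $J(\rho)<\min J$, a contradiction.
\end{proof}

\end{document}
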